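# Universality and Limits of Surrogate Cost Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every estimation problem that can be learned from samples, uniformly over all distributions, can be learned by minimizing the sample average of a surrogate cost. If the cost depends on one observation at a time, the answer is no. There is a countable metric space whose medians can be learned with excess loss $O(\log n/\sqrt n)$, but on which every family of costs fails, however its minimizers are decoded. If the cost may depend on several observations, the answer is yes, for bounded Lipschitz losses on any separable metric space. The surrogate can be taken convex and arbitrarily close to the actual loss, although no fixed number of observations suffices. The proof rests on a one-sided law of large numbers in the supremum norm, which we derive from learnability alone. We also show that the positive result fails in countable classification when the learner may leave the class with which it competes.

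## 1 Introduction

Our subject is how much can be learned by minimizing a surrogate cost on a sample. This section explains the question and the answer informally, and section 2 fixes the definitions. Section 3 proves the general theorem and section 4 specializes it to metric losses. Sections 5 and 6 find its limits in classification and in regression analysis.

Let $\Omega$ be a set of objects and $(\mathcal Y,L)$ a metric space of classes or parameters. From a sample of pairs $(\omega_i,y_i)$ we want a function $\Lambda:\Omega\to\mathcal Y$ whose expected loss $E[L(\Lambda(\omega),y)]$ is nearly the least possible in a given family. The problem is *learnable* if some rule does this with a sample size that depends on the desired accuracy but not on the distribution.

Empirical risk minimization does not solve every learnable problem. Shalev-Shwartz, Shamir, Srebro and Sridharan [16] gave examples in which it fails but succeeds after a regularizer is added. Surrogate risk minimization allows much more than a regularizer. One chooses any family $\mathfrak F$ of costs and any decoding map $\mathcal T$, nearly minimizes the sample cost over $\mathfrak F$, and decodes the result.

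Hantler [10], working with σ-compact $\mathcal Y$, names two statistical requirements for this method. Small sample cost should lead to small expected cost, and small expected cost should lead to small actual loss. That paper gives conditions for the second requirement. We ask whether a surrogate that works on samples exists at all.

The question needs some care, because an exact minimizer can memorize the sample and pass it to the decoder. We call a surrogate *effective* if two things hold. Every minimizer to within a tolerance decodes well, and that tolerance exceeds what can be gained by fitting the noise in the sample. For bounded costs, both follow from the distribution-free form of the two requirements above (Proposition 1). The *order* of a surrogate is the number of observations on which each cost depends, so the usual surrogates have order one. We prove the following.

1. A problem is learnable if and only if, for every accuracy, it has an effective surrogate of finite order. The surrogate can be taken convex and uniformly close to the actual loss (Theorem 2).
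2. There is a learnable problem, with a single object and a countable metric space of parameters, for which accuracy $\epsilon$ requires order at least $\log_2(1/\epsilon)$. In particular, no surrogate of order one is effective for any $\epsilon<1/2$ (Theorem 4).
3. If the learner may return functions outside the family with which it competes, there is a learnable classification problem with no effective surrogate of any order (Theorem 3).

The two negative results allow unbounded and nonconvex costs, arbitrary decoders, and families that change with the sample size.

The theory of calibration, developed by Zhang [20], Steinwart [18] and others, compares expected costs with expected losses. The lower bounds of [15] and [7] concern the dimension of a calibrated convex surrogate. Ours are statistical and hold in every dimension. Learnability was characterized in [16] by the existence of a stable rule that asymptotically minimizes the sample loss. That result singles out one good near-minimizer, whereas Theorem 2 produces a cost all of whose near-minimizers are good.

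In classification with many classes, proper learners can fail [5], and Hou [11] showed that the local regularization studied in [1] can fail. Those results concern rules that predict with members of the given class, and do not cover a change of cost and decoder. Costs of several observations were introduced in [4] and [8] to lower the dimension needed to elicit particular statistics. To our knowledge, it was not known either that they are universal or that they are needed for learning.

The simplest case to keep in mind has one object. The task is then to find an approximate median of an unknown distribution on a metric space. The first two results above already apply there.

## 2 Notation and Assumptions

Observations lie in a separable metric space $\mathcal Z$. This includes every σ-compact metric space. A *problem* is a nonempty family of 1-Lipschitz losses $\ell_a:\mathcal Z\to[0,1]$, indexed by estimators. We allow randomization. Thus $\mathcal A$ denotes the convex set of finitely supported distributions on estimators, $\ell_a$ is extended linearly, and members of $\mathcal A$ are again called estimators.

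For a Borel probability $\mu$ and a sample $S=(z_1,\dots,z_n)$, put
$$R_\mu(a)=\int\ell_a\,d\mu,\qquad \widehat R(a)=\frac1n\sum_i\ell_a(z_i),\qquad \mathcal E_\mu(a)=R_\mu(a)-\inf_{\mathcal A}R_\mu .$$
A sample from $\mu$ has independent entries. Where measurability is not assumed, probabilities and expectations are outer ones. We write $[k]=\{1,\dots,k\}$.

The problem is *learnable* if there are rules $A_r:\mathcal Z^r\to\mathcal A$ and numbers $e(r)\to0$ such that, for every $\mu$,
$$E\,\mathcal E_\mu(A_r(S))\le e(r).$$

By *rounding to within* $\eta$ we mean replacing each observation by the first term of a fixed dense sequence that lies within $\eta$ of it. This changes each loss by at most $\eta$ and each excess loss $\mathcal E_\mu(a)$ by at most $2\eta$.

A *surrogate of order* $b$ is a nonempty indexed family $\mathfrak F$ of symmetric functions $\mathcal Z^b\to\mathbb R$, together with a map $\mathcal T:\mathfrak F\to\mathcal A$. For $n\ge b$ put
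$$\widehat f(S)=\binom nb^{-1}\sum_{i_1<\dots<i_b}f(z_{i_1},\dots,z_{i_b}),$$
$$H(S)=\inf_{f\in\mathfrak F}\widehat f(S),\qquad \Delta(f,S)=\widehat f(S)-H(S).$$

**Definition.** A surrogate is *$\epsilon$-effective at sample size $n$* if there is a tolerance $\delta>0$ such that, for every $\mu$ and a sample $S$ of size $n$ from $\mu$:

**(E1)** the probability that some $f\in\mathfrak F$ has both $\Delta(f,S)\le\delta$ and $\mathcal E_\mu(\mathcal Tf)>\epsilon$ is at most $\epsilon$;

**(E2)** some $f_\mu\in\mathfrak F$, not depending on $S$, has $E\,\Delta(f_\mu,S)\le\epsilon\delta$.

Condition (E2) says that the least sample cost does not fall far below the least expected cost. A condition of this kind is part of Vapnik's definition of consistency [19].

**Example:** Condition (E1) alone would be no restriction. Let $\mathcal Z$ be countable. For each empirical distribution $\nu$ of $n$ points, let $f_\nu(z)=\sum_x\nu\{x\}^2-2\nu\{z\}$. With $\delta=n^{-2}$, the only near-minimizer corresponds to the empirical distribution of $S$. The decoder can then run any learning rule on a random ordering of the sample. □

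## 3 Main Results

We first show that, in a learnable problem, one fixed estimator does nearly as well as an average of independent random estimators, at all observations simultaneously.

**Theorem 1.** *Suppose the problem is learnable, and let $\eta>0$. There is an $m$, depending only on $\eta$ and $e(\cdot)$, with the following property. For every countably supported distribution $Q$ on $\mathcal A$ and every nonempty finite $F\subset\mathcal Z$, there is an $a\in\mathcal A$ such that*
$$E\max_{z\in F}\Big[\ell_a(z)-\frac1m\sum_{i=1}^m\ell_{X_i}(z)\Big]\le\eta, \tag{1}$$
*where $X_1,\dots,X_m$ are independent with law $Q$.*

In binary classification, exchanging the two labels makes (1) two-sided. It is then a qualitative form of Assouad's theorem that the dual of a VC class is a VC class [2], which Moran and Yehudayoff [13] combined with the minimax theorem to compress samples. In general there is no uniform convergence to dualize, and $a$ cannot be taken to be the mean of $Q$.

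The proof views (1) as a game against an adversary who chooses $z$ after seeing all the $X_i$. A player who is told $X_1$ breaks even. We hide that information among decoys, in stages. Learnability shows that each stage costs the player little, and after the last stage the player needs no information.

*Proof.* **Step 1: the game.** Leave $m$ unspecified for now. Let $D$ be the support of $Q$ and let $X=(X_1,\dots,X_m)$. A strategy $\zeta$ assigns a distribution $\zeta(\cdot\mid x)$ on $F$ to each $x\in D^m$. Put
$$g_a(x)=\sum_{z\in F}\zeta(z\mid x)\Big[\ell_a(z)-\frac1m\sum_i\ell_{x_i}(z)\Big]\in[-1,1].$$
The left side of (1) is $\max_\zeta Eg_a(X)$.

The minimax theorem [6] states that $\inf_a\max_\zeta=\max_\zeta\inf_a$ for a function that is affine in each variable and continuous in $\zeta$, when $a$ ranges over a convex set and $\zeta$ over a compact convex set. It applies here with the product topology on strategies. Averaging $\zeta$ over permutations of $x$ does not change $Eg_a(X)$. It is therefore enough to show, for every symmetric $\zeta$, that
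$$v:=\inf_aEg_a(X)\le 4\eta/5 .$$

Fix such a $\zeta$. Each $g_a$ is symmetric and $\sum_ig_{x_i}(x)=0$, so
$$Eg_{X_1}(X)=0. \tag{2}$$

All random variables below take countably many values. For a random $X'\in D^m$ and side information $\Theta$, write
$$v(X'\mid\Theta)=E\inf_aE[g_a(X')\mid\Theta].$$
Giving more side information can only decrease this number.

Learnability enters through the following fact. Suppose $X^0,\dots,X^r$ are independent and identically distributed given $\Theta$, and $X^1,\dots,X^r$ are functions of $\Xi$. Then
$$v(X^0\mid\Xi)\le v(X^0\mid\Theta)+e(r). \tag{3}$$
To prove it, draw $z^l$ from $\zeta(\cdot\mid X^l)$, independently for $l\in[r]$, and let $\widehat a=A_r(z^1,\dots,z^r)$. Given $\Theta$, the $z^l$ are a sample from a distribution $\mu_\Theta$. Also, $E[g_a(X^0)\mid\Theta]$ differs from $R_{\mu_\Theta}(a)$ by a term that does not involve $a$. Hence $Eg_{\widehat a}(X^0)\le v(X^0\mid\Theta)+e(r)$. On the other hand, $\widehat a$ and $X^0$ are independent given $\Xi$, so $Eg_{\widehat a}(X^0)\ge v(X^0\mid\Xi)$.

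**Step 2: partial information.** Let $U$ have law $Q^m$. For a random set $\xi\subset[m]$ independent of $U$, let $U*\xi$ be the vector that keeps the entries of $U$ indexed by $\xi$ and redraws the others from $Q$. Each use of $*$ makes fresh draws unless we say otherwise. If $\xi$ has law $\nu$, put
$$W(\nu)=v(U*\xi\mid U),\qquad w_j(\nu)=\sum_iP[i\in\xi]^j .$$
We need three properties of $W$.

(a) If $\xi=\{1\}$ always, then $W(\nu)\le0$. This follows from (2) on choosing $a=U_1$.

(b) $W$ is unchanged by permutations of $[m]$, because $g_a$ is symmetric. Moreover, if $\xi$ always lies in a fixed set $I$, adjoining a random set $\xi'\subset[m]\setminus I$ does not increase $W$. Indeed, with $U_I=(U_i)_{i\in I}$,
$$v(U*(\xi\cup\xi')\mid U)\le v(U*(\xi\cup\xi')\mid U_I)=v(U*\xi\mid U_I)=v(U*\xi\mid U).$$

(c) For every $r$ and $\nu$,
$$v\le W(\nu)+e(r)+2r\,w_2(\nu). \tag{4}$$
To see this, take $\xi^0,\dots,\xi^r$ independent with law $\nu$. Let $X^l=U*\xi^l$ and $\Xi=(X^1,\dots,X^r)$. By (3) with $\Theta=U$, we have $v(X^0\mid\Xi)\le W(\nu)+e(r)$. Now redraw the entries of $X^0$ indexed by $\xi^0\cap(\xi^1\cup\dots\cup\xi^r)$. The result has law $Q^m$ and is independent of $\Xi$, so its value given $\Xi$ is $v$. It differs from $X^0$ with probability at most $r\,w_2(\nu)$. Since $|g_a|\le1$, this gives (4).

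**Step 3: decoys.** We claim that, for $k,r\ge1$, $j\ge2$ and $\theta>0$, there is an $M=M(k,r,j,\theta)$ with the following property. If $kM\le m$ and $\nu$ is a law on subsets of $[k]$, there is a random law $\nu'$ on subsets of $[kM]$, taking finitely many values, such that
$$EW(\nu')\le W(\nu)+e(r),\qquad Ew_j(\nu')\le2^j\binom rj w_{j+1}(\nu)+\theta. \tag{5}$$

Identify $[kM]$ with an array of cells $[k]\times[M]$. Put $s=M^{-2/(2j-1)}$, so that $Ms^j\to0$ and $Ms^{j-1}\to\infty$ as $M\to\infty$. In each row $i$, choose a hidden cell $(i,\sigma_i)$ uniformly and independently. Take $\xi^0,\dots,\xi^r$ independent with law $\nu$. For $0\le l\le r$, form a set of cells $\chi^l$ as follows. It contains $(i,\sigma_i)$ exactly when $i\in\xi^l$, and it contains each cell that is not hidden independently with probability $s$. Let $\nu'$ be the conditional law of $\chi^0$ given $\chi^1,\dots,\chi^r$.

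Apply (3) with
$$X^l=U*\chi^l,\qquad\Theta=(U,\sigma),\qquad\Xi=(U,\chi^1,\dots,\chi^r,X^1,\dots,X^r).$$
By (b), $v(X^0\mid\Theta)\le W(\nu)$. The sets $\chi^l$ are independent of $U$ and of the fresh draws, so $v(X^0\mid\Xi)=EW(\nu')$. This proves the first inequality in (5).

For the second, define for each cell $c=(i,u)$
$$\tau_c=P[\sigma_i=u,\ i\in\xi^0\mid\chi^1,\dots,\chi^r].$$
Under $\nu'$ the cell $c$ is present with probability at most $s+\tau_c$. Hence
$$w_j(\nu')\le2^j\Big(kMs^j+\sum_c\tau_c^j\Big).$$
Call $\{l\in[r]:c\in\chi^l\}$ the *trace* of $c$. Call $c$ *heavy* if its trace has at least $j$ elements, and *light* otherwise. For heavy cells,
$$E\sum_{c\text{ heavy}}\tau_c^j\le E\sum_{c\text{ heavy}}\tau_c=\sum_iP[i\in\xi^0,\ (i,\sigma_i)\text{ is heavy}]\le\binom rjw_{j+1}(\nu).$$

For light cells, note that the $\tau_c$ in a row sum to at most 1. Two cells in one row with the same trace have the same $\tau_c$, because exchanging them preserves the joint law and fixes the observed sets. Let $N_i$ be the minimum, over $J\subset[r]$ with $|J|<j$, of the number of cells in row $i$ with trace $J$. Since $j\ge2$, the light cells of row $i$ contribute at most $\min(1,1/N_i)$ to $\sum_c\tau_c^j$.

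Each of the $M-1$ cells in the row that are not hidden has such a trace $J$, independently, with probability at least $s^{j-1}(1-s)^r$. So $N_i\to\infty$ in probability as $M\to\infty$, uniformly in $\nu$. Since also $kMs^j\to0$, a large $M$ gives (5).

**Step 4: iteration.** Choose $r_0\ge2$ with $e(r_0)\le\eta/5$, and then $r_1$ with $e(r_1)\le\eta/(5r_0)$. Start from the law in (a), with $k=1$. Apply Step 3 successively, with a common $\theta$, for
$$(r,j)=(r_0,r_0+1),\ (r_1,r_0),\ (r_1,r_0-1),\ \dots,\ (r_1,2).$$
At each stage it is applied to every value of the current random law.

The binomial coefficient in (5) vanishes at the first stage. So the final random law $\nu$ satisfies
$$EW(\nu)\le2\eta/5,\qquad Ew_2(\nu)\le C\theta,$$
where $C$ depends only on $r_0$ and $r_1$. Choose $\theta$ with $2r_0C\theta\le\eta/5$, and let $m$ be the product of the successive values of $M$. This $m$ does not depend on $Q$, $F$ or $\zeta$. Averaging (4) with $r=r_0$ gives $v\le4\eta/5$. □

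We also need an observation of [16], whose short proof we include.

**Lemma 1.** *If the problem is learnable, then $\inf R_\mu-E\inf\widehat R\le e(r)+r/n$ for all $\mu$, $r$ and $n$. In particular, the left side is at most a quantity that tends to 0 as $n\to\infty$ and does not depend on $\mu$.*

*Proof.* By rounding arbitrarily finely, we may assume that $\mu$ has countable support. Draw $r$ indices from $[n]$ with replacement, and apply $A_r$ to those observations to obtain $a$. Given $S$, they are a sample from its empirical distribution, so $E\widehat R(a)\le E\inf\widehat R+e(r)$. Given the indices, at least $n-r$ observations are independent of $a$, so $E\widehat R(a)\ge\inf R_\mu-r/n$. □

**Theorem 2.** *The following are equivalent.*

*(i) The problem is learnable.*

*(ii) For every $\gamma>0$ there are an integer $b$ and symmetric Borel functions $\psi_a:\mathcal Z^b\to[-1,1]$, convex in $a$, with this property. For every $\mu$ there are an $a_\mu\in\mathcal A$ and a symmetric Borel function $\alpha_\mu\ge0$ such that*
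$$\mathcal E_\mu(a)\le\psi_a+\alpha_\mu\ \text{ for all }a,\qquad\int\alpha_\mu\,d\mu^b\le\gamma,\qquad\int\psi_{a_\mu}\,d\mu^b\le\gamma. \tag{6}$$

*(iii) For every $\epsilon\in(0,1)$ there is a surrogate $\{f_a:a\in\mathcal A\}$ of finite order $b$, convex in $a$ and with $\mathcal Tf_a=a$, such that*
$$\Big|f_a(z_1,\dots,z_b)-\frac1b\sum_i\ell_a(z_i)\Big|\le\epsilon,$$
*and which is $\epsilon$-effective with tolerance $\epsilon^2/2$ at every large sample size.*

*(iv) For every $\epsilon\in(0,1)$, some surrogate is $\epsilon$-effective at some sample size.*

Statement (ii) provides an upper bound on excess loss that is computed from the data. It holds for all estimators at once, and it is small at an estimator that does not depend on the data.

*Proof.* (i) implies (ii). Put $\eta=\gamma/5$. Round to within $\eta$, so that the observations can be identified with natural numbers. We prove (6) for the rounded distribution with $3\eta$ in place of $\gamma$. Adding $2\eta$ to $\alpha_\mu$ then gives (6) for the original one.

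Choose $r\ge1/\eta$ with $e(r)\le\eta$. Take $m$ from Theorem 1 and let $b=mr$. Split a sample $S$ of size $b$ into consecutive parts $S_1,\dots,S_m$ of size $r$, and put $X_i=A_r(S_i)$. We compare $a$ with the average of these estimators, an average of the kind used in bagging [3]:
$$\psi_a(S)=\max_{z\le\max S}\Big[\ell_a(z)-\frac1m\sum_i\ell_{X_i}(z)\Big].$$
This is convex in $a$. Let $t(S)=\mu\{z:z>\max S\}$. By exchangeability, $Et\le1/(b+1)\le\eta$. For every $a$,
$$R_\mu(a)-\frac1m\sum_iR_\mu(X_i)\le(1-t)\psi_a+t\le\psi_a+2t .$$
So the first part of (6) holds with $\alpha_\mu=2t+\frac1m\sum_i\mathcal E_\mu(X_i)$, and $E\alpha_\mu\le3\eta$.

Next choose $k$ with $P[\max S>k]\le\eta$. Apply Theorem 1 to the law of $X_1$ and the set $F=\{z\le k\}$, and call the resulting estimator $a_\mu$. Then $E\psi_{a_\mu}\le\eta+2P[\max S>k]\le3\eta$. Finally, average $\psi_a$ and $\alpha_\mu$ over the orderings of $S$. This makes them symmetric and preserves the other properties.

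(ii) implies (i). Choose $a$ to minimize $\psi_a(S)$ to within $\gamma$. By (6), its expected excess loss is at most $3\gamma$.

(i) and (ii) imply (iii). Put $\delta=\epsilon^2/2$ and $\gamma=\epsilon\delta/5$, and let
$$f_a(z_1,\dots,z_b)=\frac1b\sum_i\ell_a(z_i)+\epsilon\,\psi_a(z_1,\dots,z_b).$$
For a sample of size $n$ from $\mu$, define
$$G=\widehat R(a_\mu)-\inf\widehat R+\epsilon\big(\widehat\psi_{a_\mu}+\widehat\alpha_\mu\big).$$
Averaging (6) gives $\mathcal E_\mu(a)\le\widehat\psi_a+\widehat\alpha_\mu$. Hence $G\ge0$ and, for every $a$,
$$\widehat f_a\ge\widehat f_{a_\mu}-G+\epsilon\,\mathcal E_\mu(a). \tag{7}$$
Integrating (6) gives $\mathcal E_\mu(a_\mu)\le2\gamma$. By Lemma 1, once $n$ exceeds a bound independent of $\mu$,
$$EG\le2\gamma+\gamma+2\epsilon\gamma\le\epsilon\delta .$$
By (7), $\Delta(f_{a_\mu},S)\le G$, which proves (E2). By (7) again, $\epsilon\,\mathcal E_\mu(a)\le\Delta(f_a,S)+G$. When $G\le\delta$, every $a$ with $\Delta(f_a,S)\le\delta$ therefore has $\mathcal E_\mu(a)\le\epsilon$. Markov's inequality gives $P[G>\delta]\le\epsilon$, which proves (E1).

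Clearly (iii) implies (iv). Under (iv), decoding any near-minimizer gives expected excess loss at most $2\epsilon$, so (i) holds. □

## 4 Applications

We now return to objects and parameters. Let $\Omega$ be countable, let $(\mathcal Y,L)$ be a σ-compact metric space with $L\le1$, and let $\mathcal F$ be any nonempty set of functions $\Omega\to\mathcal Y$. Give $\mathcal Z=\Omega\times\mathcal Y$ the metric $L(y,y')+\mathbf 1[\omega\ne\omega']$. The losses $\ell_\Lambda(\omega,y)=L(\Lambda(\omega),y)$ are then 1-Lipschitz, and Theorem 2 gives the following.

**Corollary 1.** *A rule returning randomized members of $\mathcal F$ can approach the least expected loss in $\mathcal F$, uniformly over all distributions, if and only if for every $\epsilon\in(0,1)$ there is an $\epsilon$-effective convex surrogate of finite order.*

For medians, where $\Omega$ is a point and $\mathcal F=\mathcal Y$, the bound on $L$ is only a normalization. Consider the two distributions with masses $\frac12\pm\frac1{4r}$ on points $y$ and $y'$. The two excess losses of any estimator sum to at least $L(y,y')/(2r)$, and the laws of samples of size $r$ are within $1/2$ in total variation. So learnability forces $L(y,y')\le8r\,e(r)$.

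Next we check that effectiveness follows from the usual requirements on a surrogate, when these hold uniformly in the distribution.

**Proposition 1.** *Let $\mathcal Z$ be countable and let $(\mathfrak F,\mathcal T)$ be a uniformly bounded surrogate of order one. Call $f$ $\eta$-optimal if $\int f\,d\mu\le\inf_{g\in\mathfrak F}\int g\,d\mu+\eta$. Suppose that the following hold, with constants independent of $\mu$.*

*(a) For each $\eta>0$ there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\eta$, every $f$ with $\Delta(f,S)\le\delta$ is $\eta$-optimal.*

*(b) For each $\epsilon>0$ there is an $\eta>0$ such that every $\eta$-optimal $f$ has $\mathcal E_\mu(\mathcal Tf)\le\epsilon$.*

*Then, for each $\epsilon>0$, the surrogate is $\epsilon$-effective at every large sample size.*

*Proof.* Take $\eta\le\epsilon$ from (b) and then $\delta$ from (a). This gives (E1). By (a), the problem whose losses are the rescaled members of $\mathfrak F$ is learnable, where $\mathcal Z$ carries the discrete metric. Lemma 1 gives $\inf_f\int f\,d\mu-EH(S)\le\epsilon\delta/2$ for large $n$. Any $(\epsilon\delta/2)$-optimal $f_\mu$ then satisfies (E2). □

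The examples of the next two sections are learned by sample compression [12], [9], in the following standard form.

**Lemma 2.** *Let $\mathcal Z$ be countable. Let $c_1,\dots,c_K$ be estimators, each computed from a fixed set of at most $k$ of the $n$ observations, and let $c$ be one with the least sample loss. If a fixed estimator $a$ satisfies $\widehat R(c)\le\widehat R(a)+\eta$ on every sample, then*
$$ER_\mu(c)\le R_\mu(a)+\eta+\frac kn+\sqrt{\frac{\log K}{2n}}.$$

*Proof.* The observations used by $c_j$ contribute at most $k/n$ to $R_\mu(c_j)-\widehat R(c_j)$. Given them, the remaining terms are independent and centered. By Hoeffding's lemma their contribution $Y_j$ satisfies $Ee^{\lambda Y_j}\le e^{\lambda^2/(8n)}$. Hence $E\max_jY_j\le\sqrt{\log K/(2n)}$. □

## 5 Classification

In Theorem 2 the learner competes with every estimator that it may return. In classification one often lets it return any function $\Omega\to\mathcal Y$ and measures excess loss against a smaller class $\mathcal F$. In this section only, $\mathcal E_\mu(a)$ means $R_\mu(a)-\inf_{\mathcal F}R_\mu$, with zero-one loss.

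**Theorem 3.** *There are countable sets $\Omega$, $\mathcal Y$ and $\mathcal F$ for which some rule has expected excess loss at most $1/n+\sqrt{\log n/(2n)}$ under every distribution, but no surrogate of any order is $\epsilon$-effective at any sample size for any $\epsilon<1/2$.*

*Proof.* Let $\Omega$ be the disjoint union of the sets $\mathbb F_q^d\times\mathbb F_q^d$, over odd primes $q$ and $d\ge1$. For each polynomial $\varphi$ of degree at most two on $\mathbb F_q^d$, define a classifier $\Lambda_\varphi$. It assigns the class $\varphi(u)$ to each object $(u,\nabla\varphi(u))$. To every other object it assigns a special class that names $\varphi$. The use of classes as names follows [5] and [14]. Let $\mathcal F$ consist of the $\Lambda_\varphi$, and let $\mathcal Y$ consist of the field elements and the names.

To each observation we attach a candidate classifier. If the observed class names $\varphi$, the candidate is $\Lambda_\varphi$. If the observation is $((u_0,v_0),y_0)$, with $y_0$ in the field of that object, the candidate is the trapezoid rule
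$$(u,v)\mapsto y_0+\tfrac12\langle v+v_0,\,u-u_0\rangle$$
on the same part of $\Omega$. All remaining choices are arbitrary.

The trapezoid rule is exact for quadratics. So for each $\Lambda_\varphi$ and each sample, some candidate is correct on every observation on which $\Lambda_\varphi$ is correct. Lemma 2, with $k=1$ and $K=n$, gives the stated rate.

Now suppose a surrogate is $\epsilon$-effective at sample size $n$, and take $d=n$. Let $\mu_\varphi$ be the law of $((u,\nabla\varphi(u)),\varphi(u))$ for uniform $u$. Draw $u_1,\dots,u_n$ independently and uniformly. They lie in a hyperplane, so we can draw $\lambda$ uniformly from the nonconstant affine functions vanishing at all of them. Draw $\varphi$ uniformly and independently, and put $\varphi'=\varphi+\lambda^2$.

The two polynomials have the same values and gradients at the $u_i$, so they produce the same sample $S$. Each of them is independent of $(u_1,\dots,u_n)$. Thus $S$ is a sample from $\mu_\varphi$ given $\varphi$, and a sample from $\mu_{\varphi'}$ given $\varphi'$.

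Let $f=f_{\mu_\varphi}$. By (E2) and Markov's inequality, $P[\Delta(f,S)>\delta]\le\epsilon$. Applying (E1) to $\mu_{\varphi'}$, we find that $R_{\mu_{\varphi'}}(\mathcal Tf)\le\epsilon$ with probability at least $1-2\epsilon$. So $\mathcal Tf$, which depends only on $\varphi$, classifies a fresh observation from $\mu_{\varphi'}$ correctly with probability at least $(1-2\epsilon)(1-\epsilon)$.

By affine invariance, $\lambda$ is uniform over the nonconstant affine functions. Given $\varphi$ and a fresh $u$, the pair $(s,w)=(\lambda(u),\nabla\lambda)$ is therefore uniform on $\mathbb F_q\times(\mathbb F_q^n\setminus\{0\})$. The fresh object is $(u,\nabla\varphi(u)+2sw)$, and its class is $\varphi(u)+s^2$. Given any nonzero value of $sw$, the scalar $s$ is uniform on $\mathbb F_q\setminus\{0\}$. The probability of a correct classification is thus at most
$$\frac1q+\Big(1-\frac1q\Big)\frac2{q-1}=\frac3q .$$
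For large $q$ this is a contradiction. □

## 6 Regression Analysis in a Countable Metric Space

We return to the setting of Corollary 1, with a single object. Here $\mathcal Z=\mathcal Y$, and $\ell_a=L(a,\cdot)$ for $a\in\mathcal Y$.

**Theorem 4.** *There is a countable metric space $(\mathcal Y,L)$, with all nonzero distances in $[1/2,1]$, such that:*

*(i) its medians are learnable with $e(n)=O(\log n/\sqrt n)$;*

*(ii) if $\epsilon<2^{-b}$, no surrogate of order $b$ is $\epsilon$-effective at any sample size.*

The idea is that a sample from one distribution can look, $b$ observations at a time, like a sample from any one of many others that have no common approximate median. This forces a gap between the least costs of the first distribution and of the others. We stack many such gaps, while (E2) bounds their total. The recursion is in the spirit of Zykov's construction [21], and polynomials hide information in it as they do in Shamir's secret sharing [17].

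*Proof.* **Step 1: the space.** For each $b\ge1$ and $N\ge2$ we build finite sets of *points* $\mathcal P_0,\dots,\mathcal P_N$, each with a family of subsets called *blocks*. The set $\mathcal P_0$ has $N^2$ points, and its only block is $\mathcal P_0$ itself.

Given $\mathcal P_t$, identify it with a subset of a finite field $\mathbb K_t$. Let $V_t$ be the vector space over $\mathbb K_t$ with one basis vector $\mathbf u_J$ for each $N$-element set $J$ contained in a block of $\mathcal P_t$. Let $\Pi_t$ be the set of polynomials of degree less than $b$ with coefficients in $V_t$. Put $\mathcal P_{t+1}=\mathcal P_t\times V_t$, with projection $\pi$ onto $\mathcal P_t$. Its blocks are the *graphs* and the *cylinders*,
$$\Gamma(B,p)=\{(x,p(x)):x\in B\},\qquad C(J,p)=\{(x,p(x)+\lambda\mathbf u_J):x\in J,\ \lambda\in\mathbb K_t\},$$
where $B$ is a block of $\mathcal P_t$ and $p\in\Pi_t$. Notice that every block projects into a block, and that $|\mathbb K_t|\ge N^2$.

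Let $\mathcal Y$ be the disjoint union, over all $(b,N)$, of the points and the blocks of $\mathcal P_N$. Any two distinct blocks are at distance $1/2$. A point and a block containing it are at distance $1-2^{-b}$, where $b$ is the parameter of their system. All other distinct pairs are at distance 1. The nonzero distances lie in $[1/2,1]$, so this is a metric.

**Step 2: compression.** We claim that there is a map $\rho_t$, from sets of at most $b+1$ points of $\mathcal P_t$ to blocks, with this property. Every nonempty subset $T$ of a block contains a set $\kappa$ with
$$|\kappa|=\min(|T|,b+1),\qquad T\subset\rho_t(\kappa).$$

This is trivial for $t=0$. For the induction, call a subset of $\mathcal P_{t+1}$ *flat* if it lies on the graph of a member of $\Pi_t$. If $\kappa$ is flat, choose such a polynomial $p'$ and put $\rho_{t+1}(\kappa)=\Gamma(\rho_t(\pi\kappa),p')$. Otherwise let $\rho_{t+1}(\kappa)$ be a cylinder containing $\kappa$, or any block if there is no such cylinder.

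Suppose $T$ is flat, on the graph of $p$. Apply the induction hypothesis to $\pi T$, and lift the resulting subset to $\kappa\subset T$. Either $\kappa=T$, or $p$ and $p'$ agree at $b+1$ points. In both cases they agree on $\pi T$, so $T\subset\rho_{t+1}(\kappa)$.

Suppose $T$ is not flat. Then it lies in a cylinder $C(J,p)$. Take $\min(b,|\pi T|)$ points of $T$ with distinct projections, a member of $\Pi_t$ through them, and one more point of $T$ off its graph. These points are not flat, since either the interpolating polynomial is unique or two of the points have the same projection. Enlarge them within $T$ to a set $\kappa$ of the required size, and write $\rho_{t+1}(\kappa)=C(J',p')$.

If $J'\ne J$, then $\kappa$ lies on the graph of the polynomial that takes its $\mathbf u_J$ coordinate from $p'$ and its other coordinates from $p$. This is impossible, so $J'=J$. The coordinates of $p$ and $p'$ other than $\mathbf u_J$ now agree on $\pi\kappa$. That set either has at least $b$ points or equals $\pi T$, so they agree on $\pi T$. Hence $T\subset C(J,p')$, which proves the claim.

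**Step 3: proof of (i).** Let $k=\lceil\log_2n\rceil$ and fix a block $B_*$. The candidates are $B_*$, the observations themselves, and $\rho_N(\kappa)$ for each set $\kappa$ of at most $k+1$ observations. Here $\rho_N$ is the map of the system containing $\kappa$, and we use $B_*$ when this is undefined.

For each $a\in\mathcal Y$, some candidate $c$ has $L(c,y)\le L(a,y)+2^{-k}$ at every observation $y$. If $a$ was observed, take $c=a$. If $a$ is an unobserved block that has $b\le k$ and contains some observed points, apply Step 2 to those points. In all other cases take $c=B_*$. Lemma 2, with at most $1+n+n^{k+1}$ candidates, gives (i).

**Step 4: bounding the least cost.** Suppose a surrogate of order $b$ is $\epsilon$-effective at sample size $n$, where $\epsilon<2^{-b}$. Rescale it so that $\delta=1$.

Fix $S\in\mathcal Y^n$, and let $f$ be given by (E2) for the empirical distribution of $S$. Any $S'\in\mathcal Y^n$ whose entries occur in $S$ has probability at least $n^{-n}$ under that distribution. So
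$$0\le\widehat f(S')-H(S')\le n^n. \tag{8}$$
In particular, $H$ is finite everywhere.

Given $y_1,\dots,y_b$ and a nonempty $I\subset[b]$, let $S_I$ be a sample of size $n$ from the empirical distribution of $(y_i)_{i\in I}$. By inclusion and exclusion, every symmetric $g$ satisfies
$$g(y_1,\dots,y_b)=\frac1{b!}\sum_I(-1)^{b-|I|}|I|^b\,E\,\widehat g(S_I).$$
Define a symmetric function $\Phi(y_1,\dots,y_b)$ by the right side, with $H$ in place of $\widehat g$. It does not depend on $S$. By (8), $|f-\Phi|\le(2b)^bn^n$ on tuples of entries of $S$. Therefore
$$|H(S)-\widehat\Phi(S)|\le C_0:=(1+(2b)^b)\,n^n .$$
Subtracting $\Phi$ from every cost leaves each $\Delta(f,S)$ unchanged. We may thus assume that $|H|\le C_0$ on $\mathcal Y^n$.

**Step 5: a chain of distributions.** Work in the system $(b,N)$ with $N>n^2$, and put $\beta=1-n^2/N$. Start with $B_0=\mathcal P_0$. For $t=0,\dots,N-1$, draw a uniform $N$-element subset $J_t$ of $B_t$ and an independent uniform $p_t\in\Pi_t$, and put $B_{t+1}=C(J_t,p_t)$. Each $B_t$ has at least $N^2$ points.

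Let $\iota_t:\mathcal P_t\to\mathcal P_N$ be the composition of the maps $x\mapsto(x,p_u(x))$ for $u=t,\dots,N-1$, with $\iota_N$ the identity. Then $\iota_t(B_t)$ is a block. Let $\mu_t$ be uniform on its points. Using that block as the estimator shows that
$$\inf R_{\mu_t}\le1-2^{-b}. \tag{9}$$
Let $h_t$ be the expectation of $H$ on a sample from $\mu_t$, averaged over the construction. We show that $h_t$ increases steadily with $t$.

Fix $t<N$. Let $\mathcal G$ be generated by $B_t$, $J_t$, the polynomials $p_u$ with $u>t$, and all coordinates of $p_t$ except that along $\mathbf u_{J_t}$. Then $\mu_{t+1}$ is determined by $\mathcal G$, and so is the cost $f=f_{\mu_{t+1}}$ given by (E2). Given $\mathcal G$, the remaining coordinate of $p_t$ is a uniform scalar polynomial of degree less than $b$. Its values at any $b$ distinct points are independent and uniform.

First, $\mathcal Tf$ is almost useless for $\mu_t$. We claim that every $y\in\mathcal Y$ satisfies
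$$E[1-R_{\mu_t}(y)\mid\mathcal G]\le1/N. \tag{10}$$
For a point $y$, we have $1-R_{\mu_t}(y)=\mu_t\{y\}\le N^{-2}$. For a block of another system it is 0. For a block $y$ of this system, it is at most the fraction of $x\in B_t$ with $(x,p_t(x))\in B'$, where $B'$ is a fixed block of $\mathcal P_{t+1}$ containing the projection of $y$. If $B'$ is a cylinder, that fraction is at most $N/|B_t|\le1/N$. If $B'$ is a graph, each $x$ qualifies with conditional probability at most $1/|\mathbb K_t|\le1/N$. This proves (10).

By linearity, (10) also holds for $\mathcal Tf$. With (9) and Markov's inequality, it gives
$$P[\mathcal E_{\mu_t}(\mathcal Tf)\le\epsilon]\le\frac1{N(2^{-b}-\epsilon)}. \tag{11}$$

Next, draw $x_1,\dots,x_n$ from $J_t$ without replacement, and independent uniform $\lambda_1,\dots,\lambda_n\in\mathbb K_t$. Form the two samples
$$S^-=\big(\iota_{t+1}(x_i,\,p_t(x_i))\big)_{i\le n},\qquad S^+=\big(\iota_{t+1}(x_i,\,p_t(x_i)+\lambda_i\mathbf u_{J_t})\big)_{i\le n}.$$
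Given $\mathcal G$, any $b$ entries of $S^-$ have the same law as the corresponding entries of $S^+$. Since $f$ has order $b$, it follows that $E\widehat f(S^-)=E\widehat f(S^+)$. Hence
$$EH(S^+)-EH(S^-)=E\Delta(f,S^-)-E\Delta(f,S^+). \tag{12}$$

Given $\mathcal G$, the sample $S^+$ is a sample from $\mu_{t+1}$ conditioned on having distinct projections to $\mathcal P_t$. Given $B_t$ and $\iota_t$, the set $J_t$ is still uniform, so $S^-$ is a sample from $\mu_t$ conditioned on having distinct entries. Both conditioning events have probability at least $\beta$. This has three consequences.

- By (E2) for $\mu_{t+1}$, we have $E\Delta(f,S^+)\le\epsilon/\beta$.
- By (E1) for $\mu_t$ and by (11),
$$E\Delta(f,S^-)\ge P[\Delta(f,S^-)>1]\ge1-\frac\epsilon\beta-\frac1{N(2^{-b}-\epsilon)}.$$
- Since $|H|\le C_0$, both $|EH(S^+)-h_{t+1}|$ and $|EH(S^-)-h_t|$ are at most $2C_0(1-\beta)$.

Substituting these in (12) gives
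$$h_{t+1}-h_t\ge1-\frac{2\epsilon}\beta-\frac1{N(2^{-b}-\epsilon)}-4C_0(1-\beta).$$
The right side does not depend on $t$, and it tends to $1-2\epsilon>0$ as $N\to\infty$. Summing over $t$ shows that $h_N-h_0\to\infty$. This contradicts $|h_t|\le C_0$ and proves (ii). □

By Corollary 1, this space has an $\epsilon$-effective surrogate for every $\epsilon\in(0,1)$. By Theorem 4, its order is at least $\log_2(1/\epsilon)$. By Proposition 1, no uniformly bounded surrogate of order one meets both statistical requirements of [10] uniformly in the distribution.

## 7 Conclusion

For bounded Lipschitz losses on separable spaces, a problem is learnable exactly when it has effective surrogates of finite order. The order must be allowed to grow, even for medians in a countable metric space. The equivalence also depends on the learner competing with everything it may return.

These results concern guarantees that are uniform in the distribution, so they do not conflict with consistency theorems for a fixed distribution. The surrogate of Theorem 2 is built from a given learning rule, uses randomized estimators, and has very large order. We make no claim that it can be minimized efficiently, and we have not determined the least order that a given learning rate permits.
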